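\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathcal R}
\newcommand{\Sn}{\mathcal S_n}
\newcommand{\gen}{\mathrm{gen}_n}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Sharp Constants for the Individual Sample Mutual Information of Empirical Risk Minimization on Finite Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast rate bounds on the generalization error are governed by the sum of the individual sample mutual informations, which never exceeds the mutual information with the whole sample. Wu et al.~\cite{wu} observed, in one example with two hypotheses, that their bound reproduces an exponentially small generalization error together with its polynomial factor. We ask what fraction of the total information the individual samples carry when empirical risk minimization (ERM) is run on an arbitrary finite class. The answer consists of three sharp constants. For a fixed problem with a unique risk minimizer, the fraction tends to $1$ under the $(\eta,c)$-central condition, and the bound of \cite{wu} always has the exact order. If the losses are only integrable, the lower limit of the fraction is at least $1-1/(2e)$. With no assumption on the loss, the data distribution or the sample size, the fraction is at least $1-1/e-o(1)$ as the error probability of ERM tends to zero. The last result rests on a sharp reverse of an inequality of Csisz\'ar, valid for sums of arbitrary i.i.d.\ random variables, in which $1/e$ enters as the capacity of a Poisson channel. Examples with two hypotheses attain all three constants.
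\end{abstract}

\section{Introduction}
Let $W$ be the hypothesis that an algorithm learns from an i.i.d.\ sample $\Sn=(Z_1,\dots,Z_n)$. Russo and Zou \cite{russo} and Xu and Raginsky \cite{xu} bounded its expected generalization error in terms of $I(W;\Sn)$. Bu et al.~\cite{bu} replaced this quantity by the left side of
\begin{equation}\label{eq:super}
\sum_{i=1}^n I(W;Z_i)\le I(W;\Sn),
\end{equation}
and Wu et al.~\cite{wu} obtained a bound that is linear in the left side under their $(\eta,c)$-central condition. The rate of such a bound is known only when $I(W;Z_i)$ is known. This quantity is hard to evaluate, because the other $n-1$ samples have to be integrated out.

One of the examples in \cite[Sec.~V-A]{wu} is ERM for a Gaussian mean restricted to $\{-1,1\}$. There the generalization error and the bound are both of order $e^{-n/2}/\sqrt n$. Is this agreement special to the Gaussian calculation? More generally, how large is $I(W;Z_i)$ when ERM almost always finds the best hypothesis of a finite class? If ERM errs with a small probability $\epsilon$, the right side of (\ref{eq:super}) is about $\epsilon\log(1/\epsilon)$. The question is therefore how far (\ref{eq:super}) can be from equality. For general algorithms the left side can vanish. We show that for ERM it cannot, and we determine the best constants.
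\begin{itemize}
\item For a fixed problem satisfying the $(\eta,c)$-central condition, the two sides of (\ref{eq:super}) are asymptotically equal. The bound of \cite{wu} then has the exact order. It overshoots by a factor of at least $\Gamma/(1-e^{-\Gamma})$, where $\Gamma$ is the error exponent, and this factor is sharp (Theorem~\ref{thm:central}). This part is a short consequence of Cram\'er's theorem.
\item Our main result is a finite-sample inequality without any tail or moment assumption. It shows that the ratio of the two sides of (\ref{eq:super}) is at least $1-1/e-o(1)$ whenever $\log|\mathcal W|=o(\log(1/\epsilon))$, where $\mathcal W$ is the class (Theorem~\ref{thm:uniform}). The constant is optimal even for bounded losses.
\item For a fixed problem with integrable losses, the optimal constant is $1-1/(2e)$ (Theorem~\ref{thm:fixed}).
\end{itemize}

\subsection{Related Works}
Harutyunyan et al.~\cite{haru} showed that an algorithm can overfit while revealing nothing about any single sample. In the other direction, Zhu and Bu \cite{zhubu} proved that the individual and total symmetrized KL informations of the Gibbs algorithm are asymptotically equivalent. Livni \cite{livni} and Attias et al.~\cite{attias} proved lower bounds on individual sample quantities for hard instances of stochastic convex optimization. Our lower bounds concern ERM and hold for every instance in the stated regime.

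On the probabilistic side, the closest work is that of Csisz\'ar \cite{csiszar}. It uses the inequality that we reverse in Theorem~\ref{thm:reverse}, and shows that it is asymptotically tight when the distribution is fixed and the error exponent is positive. Keller and Klein \cite{keller} proved that a half-space of small measure $\epsilon$ in the Boolean cube has degree-one Fourier weight of order $\epsilon^2\log(1/\epsilon)$. This amounts to a reverse inequality, up to a constant factor, for weighted sums of fair bits. We treat i.i.d.\ summands with an arbitrary law and obtain the sharp constant. For such summands, Hahn and Klass \cite{hahn} used a truncation and an exponential bound to determine the logarithm of the tail probability within a factor of two. Our Lemma~\ref{lem:cover} refines this idea so as to lose only a factor $1+o(1)$. The description of a dependent law as a mixture of nearly product laws is familiar from nonlinear large deviations \cite{eldan,austin}. We also use an inequality of Feige \cite{feige} and the calculation behind the capacity of the Poisson channel \cite{kabanov,davis}.

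\section{Problem Formulation}
Let $Z_1,\dots,Z_n$ be i.i.d.\ with law $\mu$, let $\mathcal W$ be a class of $K$ hypotheses with $2\le K<\infty$, and let $\ell(w,z)$ be a real-valued loss. Throughout, $W$ minimizes $\sum_i\ell(w,Z_i)$, with ties broken by a fixed order on $\mathcal W$. Thus $W$ is a symmetric function of the sample, $I(W;\Sn)=H(W)$, and $I(W;Z_i)$ does not depend on $i$. Logarithms are natural.

Fix a reference hypothesis $w^*$ and write
\[
r(w,z)=\ell(w,z)-\ell(w^*,z),\qquad p_w=\PP(W=w),\qquad \epsilon=\PP(W\ne w^*),\qquad L=\log\frac1\epsilon .
\]
We study the ratio
\[
\rho_n=\frac{\sum_{i=1}^nI(W;Z_i)}{I(W;\Sn)}\in[0,1].
\]
Since $H(W)=h_2(\epsilon)+\epsilon H(W\mid W\ne w^*)$, with $h_2$ the binary entropy, the denominator satisfies
\begin{equation}\label{eq:entropy}
\epsilon L\le I(W;\Sn)\le\epsilon(L+1+\log K).
\end{equation}
For $w\ne w^*$, let $H_w$ be the event $\{\sum_ir(w,Z_i)\le0\}$ if $w$ precedes $w^*$ in the order, and $\{\sum_ir(w,Z_i)<0\}$ otherwise. Then
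\begin{equation}\label{eq:sandwich}
\{W=w\}\subseteq H_w\subseteq\{W\ne w^*\}.
\end{equation}
We call $w$ a \emph{competitor} if $\PP(H_w)>0$. This property does not depend on $n$. Define
\[
\Lambda_w(\eta)=-\log\E e^{-\eta r(w,Z)},\qquad \Gamma_w=\sup_{\eta\ge0}\Lambda_w(\eta),\qquad \Gamma=\min_{\text{competitors }w}\Gamma_w\in[0,\infty).
\]

For integrable losses, the excess risk is $\R(w)=\E r(w,Z)$ and its empirical version is $\hat\R(w)=\frac1n\sum_ir(w,Z_i)$. The expected generalization error is $\gen=\E\R(W)-\E\hat\R(W)$, and $\hat\R(W)\le0$. By a \emph{fixed problem} we mean that $(\mu,\ell,\mathcal W)$ does not depend on $n$, the losses are integrable, $w^*$ is the unique risk minimizer, and there is at least one competitor. For a fixed problem, $\epsilon\to0$ by the law of large numbers, and $\E\R(W)$ is of order $\epsilon$.

\section{Tightness under the $(\eta,c)$-Central Condition}
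\subsection{Existing Bounds}
For $\eta>0$ and $0<c\le1$, the $(\eta,c)$-central condition of \cite{wu} reads
\begin{equation}\label{eq:central}
\log\E_{P_W\otimes\mu}\,e^{-\eta r(W,Z)}\le-c\eta\,\E\R(W).
\end{equation}

\begin{theorem}[{\cite[Theorem 4]{wu}}]\label{thm:wu}
If (\ref{eq:central}) holds, then
\[
\gen\le\mathsf B_n(\eta,c):=\frac{1-c}{c}\E\hat\R(W)+\frac1{c\eta n}\sum_{i=1}^nI(W;Z_i).
\]
\end{theorem}

\subsection{Exact Asymptotics}
Call a pair $(\eta,c)$ \emph{admissible} if (\ref{eq:central}) holds with this pair for all large $n$.

\begin{theorem}[Fixed problems with the central condition]\label{thm:central}
Consider a fixed problem.
\begin{enumerate}
\item[(i)] The following are equivalent: $\Gamma>0$; an admissible pair exists; $\gen=O(I(W;Z_1))$.
\item[(ii)] In that case $I(W;Z_1)\sim\Gamma\epsilon$, $\rho_n\to1$ and $\gen\sim\E\R(W)$. Every admissible pair satisfies
\[
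\frac{\Gamma}{1-e^{-\Gamma}}\le\liminf_{n\to\infty}\frac{\mathsf B_n(\eta,c)}{\gen}\le\limsup_{n\to\infty}\frac{\mathsf B_n(\eta,c)}{\gen}<\infty .
\]
\item[(iii)] Suppose also that only one competitor has $\Gamma_w=\Gamma$, and that every $\Lambda_w$ is finite on $[0,\infty)$. Then the ratio in (ii) converges, and the infimum of its limit over admissible pairs is $\Gamma/(1-e^{-\Gamma})$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:central} contains the proof.

\begin{example}\label{ex:gauss}
In the example of \cite[Sec.~V-A]{wu}, $Z\sim\mathcal N(1,1)$, $\mathcal W=\{-1,1\}$ and $\ell(w,z)=(w-z)^2$. Here $\Lambda_{-1}(\eta)=4\eta-8\eta^2$, $\Gamma=1/2$ and $\epsilon=\Phi(-\sqrt n)$, where $\Phi$ is the standard normal distribution function. Hence $I(W;Z_1)\sim e^{-n/2}/\sqrt{8\pi n}$. With the best constants, Theorem~\ref{thm:wu} exceeds the generalization error by the factor $1/(2-2e^{-1/2})\approx1.27$.
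\end{example}

\section{Results without the Central Condition}
\subsection{A Bound for Every Loss and Distribution}
The proof of Theorem~\ref{thm:central} works because the Chernoff exponent $n\Gamma$ is asymptotic to $L$. This fails for heavy tails. It can also fail for bounded losses, when the problem varies with $n$ and a few rare samples decide the outcome. The next result covers all these cases. Let
\[
\omega(\delta)=\sqrt{\delta\log(e/\delta)}\quad(0<\delta\le1),\qquad \omega(\delta)=1\quad(\delta>1).
\]
This function is concave and nondecreasing, and $\omega(\delta)\to0$ as $\delta\to0$.

\begin{theorem}[The constant $1-1/e$]\label{thm:uniform}
There is an absolute constant $C_0$ such that, for all $n$, $\mu$, $\ell$, $\mathcal W$ and $w^*$ with $0<\epsilon<1$,
\[
\sum_{i=1}^nI(W;Z_i)\ge\left[1-\frac1e-C_0\,\omega\!\left(\frac{\log K}{L}+L^{-1/4}\right)\right]\epsilon L .
\]
Consequently $\liminf\rho_n\ge1-1/e$ along every sequence of problems with $(\log K)/L\to0$. There is such a sequence, with $K=2$ and losses in $[0,1]$, for which $\rho_n\to1-1/e$.
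\end{theorem}

In this regime the error probability alone determines $I(W;Z_1)$ up to a factor $e/(e-1)+o(1)\approx1.58$. That factor is also the most that the information term of Theorem~\ref{thm:wu} can gain from using individual samples.

Theorem~\ref{thm:uniform} follows from a statement about sums. By a \emph{half-space} we mean a set $\{x\in\mathbb R^n:\sum_ix_i\ge s\}$ or $\{x\in\mathbb R^n:\sum_ix_i>s\}$.

\begin{theorem}[A reverse of Csisz\'ar's inequality]\label{thm:reverse}
Let $P$ be any law on $\mathbb R$, let $L>0$ and $\kappa\ge0$, and let $A$ be a half-space with $P^{\otimes n}(A)\le e^{-L}$. Let $Q$ be an exchangeable law on $A$, with one-dimensional marginal $Q_1$, such that $D(Q\|P^{\otimes n})\le L+\kappa$. Then
\[
nD(Q_1\|P)\ge\left[1-\frac1e-C_0\,\omega\!\left(\frac\kappa L+L^{-1/4}\right)\right]L .
\]
\end{theorem}

Both inequalities are proved in Appendices~\ref{app:lemmas} and~\ref{app:uniform}, and Example~\ref{ex:uniform} gives sharpness. For $Q=P^{\otimes n}(\cdot\mid A)$ we obtain, uniformly in $P$ and $n$ as $P^{\otimes n}(A)\to0$,
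\[
\Big(1-\frac1e-o(1)\Big)\log\frac1{P^{\otimes n}(A)}\le nD(Q_1\|P)\le\log\frac1{P^{\otimes n}(A)} .
\]
The right inequality is the one used in \cite{csiszar}.

\begin{remark}
The idea of the proof is as follows. A rare value of a sum is produced by a few large summands together with an exponential tilt of the others. The strength of the tilt depends on the large summands, so it is random. A single summand sees only the mixture of the tilts, and mixing loses the mutual information between the tilt parameter and that summand. In terms of hazard rates, this is the information carried by a peak-limited Poisson channel, whose capacity is at most $1/e$ times its peak intensity.
\end{remark}

For two hypotheses, we can now say when Theorem~\ref{thm:wu} is tight without fixing the problem.

\begin{corollary}\label{cor:two}
Let $K=2$, let the losses be integrable, and let $\Gamma>0$. Let $\mathsf B^*$ be the infimum of $I(W;Z_1)/(c\eta)$ over the pairs that satisfy (\ref{eq:central}) at the given $n$. Then, uniformly as $\epsilon\to0$,
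\[
\Big(1-\frac1e-o(1)\Big)\frac{L}{n(1-e^{-\Gamma})}\le\frac{\mathsf B^*}{\E\R(W)}\le(1+o(1))\frac{L}{n(1-e^{-\Gamma})} .
\]
\end{corollary}

Indeed, the supremum of $c\eta\,\E\R(W)$ over these pairs is $-\log(1-\epsilon(1-e^{-\Gamma}))$, the constraint $c\le1$ being automatic by Jensen's inequality. Now apply Theorem~\ref{thm:uniform}, (\ref{eq:super}) and (\ref{eq:entropy}). Chernoff's bound gives $L\ge n\Gamma$. So $\mathsf B^*$ has the order of the excess risk exactly when $\Gamma=O(1)$ and $L=O(n\Gamma)$.

\subsection{Fixed Problems with Integrable Losses}
When the problem is fixed, exactly half of the loss $1/e$ can be recovered.

\begin{theorem}[The constant $1-1/(2e)$]\label{thm:fixed}
Every fixed problem satisfies $\liminf_{n\to\infty}\rho_n\ge1-\frac1{2e}$. Equality holds for some fixed problem with $K=2$.
\end{theorem}

See Appendix~\ref{app:fixed} for the inequality and Example~\ref{ex:fixed} for equality. The factor $1/2$ has a simple source. If $\Gamma=0$, the large summands must close almost the whole gap between the risks. Two copies of them would close it entirely, so one copy already accounts for half of $L$. At most the other half is left for the tilt. Table~\ref{tab} collects the results.

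\begin{table}[ht]
\centering
\caption{The three regimes}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Setting & Smallest value of $\liminf\rho_n$ & Attained in\\ \hline
Fixed problem, $(\eta,c)$-central condition & $1$ & Example~\ref{ex:gauss}\\
Fixed problem, integrable losses & $1-1/(2e)$ & Example~\ref{ex:fixed}\\
Any sequence of problems with $\log K=o(L)$ & $1-1/e$ & Example~\ref{ex:uniform}\\ \hline
\end{tabular}
\end{table}

\section{Examples}
\subsection{Problems that Attain the Constants}
In both examples $\mathcal W=\{w^*,w_1\}$ and ties go to $w_1$. The calculations are in Appendix~\ref{app:examples}.

\begin{example}\label{ex:uniform}
Let $a=(1-n^{-1/2})^n$. Let $Z$ equal $-1$ with probability $n^{-1/2}$, equal $1$ with probability $a/((e-1)n)$, and equal $0$ otherwise. Put
\[
\ell(w^*,z)=\one\{z=1\},\qquad \ell(w_1,z)=\tfrac1n\one\{z=-1\}.
\]
For large $n$ the risk minimizer is $w^*$. ERM errs exactly when the sample contains a $1$ or contains no $-1$. Then $L\sim\sqrt n$ and $\rho_n\to1-1/e$.
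\end{example}

\begin{example}\label{ex:fixed}
Take $n_1$ large and $n_{k+1}=\lceil e^{n_k}\rceil$, and put $\lambda_k=n_k^{1/8}$ and $\alpha=\frac1{e-1}-\frac12>0$. At stage $k=1,2,\dots$, give $Z$ the three atoms
\[
-n_k^{3/4},\quad(1-m_k)n_k+\tfrac12n_k^{3/4},\quad3n_k
\qquad\text{with masses}\qquad
\frac{\lambda_k}{n_k},\quad\frac{e^{-\lambda_k}}{n_k},\quad\frac{\alpha e^{-2\lambda_k}}{n_k},
\]
where $m_k$ is the contribution of the earlier stages to $\E Z$. Put the remaining mass at $0$. For large $n_1$, induction gives $|m_k|\le\E|Z|\le1/10$. Let $\ell(w^*,z)=(z-1)_+$ and $\ell(w_1,z)=(1-z)_+$. This is a fixed problem, and $\rho_{n_k}\to1-1/(2e)$.
\end{example}

\subsection{Examples outside the Assumptions}
The error probability must be small. If $Z\sim\mathcal N(0,1)$ in Example~\ref{ex:gauss}, as in \cite[Sec.~V-D]{wu}, then $H(W)=\log2$ and $\PP(W=1\mid Z_1)=\Phi(Z_1/\sqrt{n-1})$. A second-order expansion gives $nI(W;Z_1)\to1/\pi$, so $\rho_n\to1/(\pi\log2)<1-1/e$.

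The restriction to ERM matters as well. Let $n\ge2$, let $Z$ be uniform on the integers modulo $m$, and let an algorithm report whether $\sum_iZ_i\equiv0$. Its output takes its less likely value with probability $1/m$, yet it is independent of each $Z_i$.

\section{Conclusion}
When ERM on a finite class rarely errs, the individual samples together carry a fixed fraction of the information in the whole sample. The best fraction is $1$, $1-1/(2e)$ or $1-1/e$, depending on what is assumed. In particular, the agreement found in \cite{wu} for two Gaussian hypotheses extends to every fixed problem that satisfies their condition. We have not determined the best constant for fixed problems with finite variances, or for independent samples that are not identically distributed.

\appendices
\section{Proof of Theorem~\ref{thm:central}}\label{app:central}
Cram\'er's theorem for closed half-lines \cite[Corollary 2.2.19]{dz} needs no exponential moments and gives $\frac1n\log\PP(\sum_ir(w,Z_i)\le0)\to-\Gamma_w$. For a competitor whose event $H_w$ is strict, we have $\PP(H_w)\ge\PP(r(w,Z)<0)\,\PP(\sum_{i<n}r(w,Z_i)\le0)$, so the exponent is the same. By (\ref{eq:sandwich}), for every fixed problem,
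\begin{equation}\label{eq:exponent}
L/n\to\Gamma,\qquad p_w=o(\epsilon)\ \text{ if }\ \Gamma_w>\Gamma .
\end{equation}
We also use the identity
\begin{equation}\label{eq:mgf}
\E_{P_W\otimes\mu}\,e^{-\eta r(W,Z)}=1-\sum_{w\ne w^*,\;p_w>0}p_w\big(1-e^{-\Lambda_w(\eta)}\big).
\end{equation}

\emph{(i)} Let $\Gamma>0$. By concavity, some $\eta>0$ has $\Lambda_w(\eta)>0$ for all competitors. Then (\ref{eq:mgf}) and $\E\R(W)=O(\epsilon)$ give an admissible pair. An admissible pair gives $\gen=O(I(W;Z_1))$ by Theorem~\ref{thm:wu}. Finally, $\gen\ge\epsilon\min_{w\ne w^*}\R(w)$, while $I(W;Z_1)\le(\Gamma+o(1))\epsilon$ by (\ref{eq:super}), (\ref{eq:entropy}) and (\ref{eq:exponent}). So $\gen=O(I(W;Z_1))$ forces $\Gamma>0$.

\emph{(ii)} By symmetry, $\E[r(w,Z_1)\mid W=w]\le0$. The Donsker--Varadhan inequality therefore gives $D(P_{Z_1|W=w}\|\mu)\ge\Gamma_w$, and so $I(W;Z_1)\ge\Gamma\epsilon$. With the upper bound above, this proves $I(W;Z_1)\sim\Gamma\epsilon$ and $\rho_n\to1$.

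Fix a competitor $w$ and $\zeta>0$. Since $\Lambda_w(\eta)\le\eta\R(w)$, a nearly optimal $\eta$ satisfies $\eta\zeta+\Lambda_w(\eta)\ge(1+\zeta/\R(w))\Lambda_w(\eta)>\Gamma$. Thus
\[
\E\big(-\hat\R(w)-\zeta\big)_+\le\frac1{n\eta}e^{-n(\eta\zeta+\Lambda_w(\eta))}=o(\epsilon).
\]
It follows that $|\E\hat\R(W)|\le\zeta\epsilon+o(\epsilon)$ for every $\zeta>0$. Hence $\gen\sim\E\R(W)$ and $\mathsf B_n(\eta,c)\sim\Gamma\epsilon/(c\eta)$, so the upper limit is finite. By (\ref{eq:central}), (\ref{eq:exponent}) and (\ref{eq:mgf}), $c\eta\,\E\R(W)\le(1-e^{-\Gamma}+o(1))\epsilon$, which gives the lower limit.

\emph{(iii)} Let $w_1$ be the competitor that attains $\Gamma$, so that $p_{w_1}\sim\epsilon$. By (\ref{eq:mgf}), every pair with $0<c\eta\R(w_1)<1-e^{-\Lambda_{w_1}(\eta)}$ is admissible. For any admissible pair the ratio tends to $\Gamma/(c\eta\R(w_1))$. Optimizing over $c$ and $\eta$ completes the proof. \hfill$\square$

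\section{Three Lemmas}\label{app:lemmas}
Let $\nu$ be the standard exponential law on $(0,\infty)$. Every law on $\mathbb R$ is the image of $\nu$ under a nondecreasing function. Densities and unmarked integrals are with respect to $\nu$. For nonnegative $u,v$ put
\[
d(u\|v)=u\log\frac uv-u+v\ge0,\qquad\phi(u)=d(u\|1),\qquad D(u\|v)=\int d(u\|v),\qquad D(u)=\int\phi(u).
\]
For probability densities, $D$ is the KL divergence. We have $e^{-z}-1+z\ge z^2/(2+z_+)$ for all real $z$; for $z\ge0$ this is the inequality $e^{-z}\ge(2-z)/(2+z)$. Therefore, for $B\ge0$,
\begin{equation}\label{eq:second}
u\log^2(u/v)\le(2+B)\,d(u\|v)\qquad\text{whenever }u\le e^Bv .
\end{equation}

The first lemma bounds the information lost by mixing exponential tilts.

\begin{lemma}\label{lem:capacity}
Let $y$ be a real random variable under a law $P_0$, bounded above, and let $dP_\theta\propto e^{\theta y}dP_0$. For $\theta_1,\dots,\theta_N\in[0,\bar\theta]$ and every probability vector $\pi$,
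\[
\sum_j\pi_jD\Big(P_{\theta_j}\Big\|\sum_l\pi_lP_{\theta_l}\Big)\le\frac1eD(P_{\bar\theta}\|P_0).
\]
\end{lemma}
\begin{proof}
Both sides depend only on the law of $y$. So we may take $P_0=\nu$ and $y$ nondecreasing. For a bounded positive probability density $g$, let $F(t)=\int_t^\infty g(s)e^{-s}ds$ be its survival function and $h(t)=g(t)e^{-t}/F(t)$ its hazard rate. Then $\log g(t)=\log h(t)+\int_0^t(1-h(s))ds$, and Fubini's theorem gives
\[
D(g)=\int_0^\infty F(t)\phi(h(t))\,dt .
\]
The hazard rate of $P_\theta$ is $h_\theta(t)=1/\int_0^\infty e^{\theta(y(t+s)-y(t))}e^{-s}ds$, which is nonincreasing in $\theta$. Hence $h_{\bar\theta}\le h_{\theta_j}\le1$, and the survival functions satisfy $F_{\theta_j}\le F_{\bar\theta}$.

The mixture has survival function $F=\sum_j\pi_jF_{\theta_j}$ and hazard rate $h=\sum_j\sigma_jh_{\theta_j}$, where $\sigma_j=\pi_jF_{\theta_j}/F$. The left side of the lemma is the average divergence from $\nu$ minus the divergence of the mixture from $\nu$. It therefore equals
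\begin{equation}\label{eq:hazard}
\int_0^\infty F\Big[\sum_j\sigma_j\phi(h_{\theta_j})-\phi(h)\Big]dt .
\end{equation}
Fix $t$. Write $u=1-h_{\bar\theta}$ and $h_{\theta_j}=1-a_ju$ with $a_j\in[0,1]$, and put $a=\sum_j\sigma_ja_j$. Convexity gives $\phi(h_{\theta_j})\le a_j\phi(1-u)$. Moreover, $\phi(1-x)=\sum_{k\ge2}x^k/(k(k-1))$ on $[0,1]$, and these coefficients sum to one. Since $a^k$ and $u^k$ are both nonincreasing in $k$, Chebyshev's association inequality gives
\[
\phi(h)=\phi(1-au)\ge\phi(1-a)\phi(1-u).
\]
The bracket in (\ref{eq:hazard}) is thus at most $(a-\phi(1-a))\phi(1-u)$, and $a-\phi(1-a)=-(1-a)\log(1-a)\le1/e$. Now use $F\le F_{\bar\theta}$ and integrate.
\end{proof}

The second lemma covers a half-space by a few Chernoff bounds. It uses Feige's inequality \cite{feige}: independent nonnegative variables $V_i$ with $\E V_i\le1$ satisfy $\PP(\sum_iV_i<\sum_i\E V_i+1)\ge1/13$.

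\begin{lemma}\label{lem:cover}
There is an absolute constant $L_0$ with the following property. Let $f:(0,\infty)\to\mathbb R$ be nondecreasing, and let $A$ be the set of $t\in(0,\infty)^n$ for which $(f(t_i))_{i\le n}$ lies in a given half-space. Suppose $\nu^{\otimes n}(A)\le e^{-L}$ with $L\ge L_0$, and let $N\ge1$ be an integer. Then there exist
\begin{itemize}
\item a function $y$, bounded above, with tilts $g_\theta=e^{\theta y}/\int e^{\theta y}$,
\item a set $\Theta\subset[0,\infty)$ with $0\in\Theta$, $|\Theta|\le N$ and $nD(g_\theta)\le L$ for all $\theta\in\Theta$,
\item a bounded function $b\ge0$ that vanishes on $(0,\log n]$ and has $n\int b\le1$,
\end{itemize}
such that every $t\in A$ satisfies
\begin{equation}\label{eq:cover}
\max_{\theta\in\Theta}\sum_{i=1}^n\log(g_\theta+b)(t_i)\ge L-\frac LN-L^{3/4}.
\end{equation}
\end{lemma}
\begin{proof}
All implied constants are absolute. We prove (\ref{eq:cover}) with $O(L^{2/3}\log L)$ in place of $L^{3/4}$.

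\emph{Construction.} Put $M=L^{1/3}$, $\tau=M+\log n$, and
\[
y(t)=f(\min(t,\tau)),\qquad b(t)=\frac1L\min(e^t/n,\,e^L)\,\one\{t>\tau\}.
\]
Then $n\int b=(L-M+1)/L\le1$. The maximum $y(\tau)$ of $y$ is attained on a set of measure at least $e^{-\tau}$. So $g_\theta\le e^\tau$, and as $\theta\to\infty$ the tilts converge to the normalized indicator $g_\infty$ of that set. Both $D(g_\theta)$ and $m(\theta)=\int yg_\theta$ are continuous and nondecreasing on $[0,\infty]$, where $m(0)=-\infty$ is allowed, and $m(\infty)=y(\tau)$.

Let $\Theta$ consist of $0$ and one solution of $nD(g_\theta)=jL/N$ for each $1\le j<N$ with $jL/N<nD(g_\infty)$. For every $\theta^*\in[0,\infty]$ there is then a $\theta\in\Theta$ with
\begin{equation}\label{eq:grid}
\theta\le\theta^*,\qquad nD(g_\theta)\ge\min\{L,\,nD(g_{\theta^*})\}-L/N .
\end{equation}

\emph{The large coordinates.} Fix $t\in A$, labelled so that exactly $t_1,\dots,t_k$ exceed $\tau$. Put $\Sigma=\sum_{i\le k}\min(t_i-\log n,L)$. Each term is at least $M$, so $k\le\Sigma/M$ and
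\begin{equation}\label{eq:large}
\sum_{i\le k}\log b(t_i)=\Sigma-k\log L\ge\Big(1-\frac{\log L}M\Big)\Sigma .
\end{equation}
If $\Sigma\ge L$, then $\theta=0$ proves (\ref{eq:cover}). So assume $\Sigma<L$. Then $k\le L^{2/3}$ and $\Sigma=\sum_{i\le k}(t_i-\log n)$. If $k=n$, then $A$ contains all points that dominate $t$. This gives $e^{-L}\ge n^{-n}e^{-\Sigma}$, and $\theta=0$ works again. So assume $k<n$.

\emph{The other coordinates.} Let $\bar y$ be the average of $y(t_i)$ over $i>k$, and let $\theta^*$ be the smallest $\theta\in[0,\infty]$ with $m(\theta)\ge\bar y$. Choose $\theta$ as in (\ref{eq:grid}). Either $\theta=0$ or $m(\theta)\le\bar y$, and in both cases
\begin{equation}\label{eq:small}
\sum_{i>k}\log g_\theta(t_i)\ge(n-k)D(g_\theta).
\end{equation}
For $i\le k$ we have $\log g_\theta(t_i)=\max\log g_\theta\ge D(g_\theta)$. So if $nD(g_{\theta^*})\ge L$, then (\ref{eq:cover}) follows from (\ref{eq:grid}).

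It remains to treat the case where $g=g_{\theta^*}$ has $nD(g)<L$. By (\ref{eq:grid})--(\ref{eq:small}), it suffices to show that
\begin{equation}\label{eq:goal}
\Sigma+(n-k)D(g)\ge L-O(L^{2/3}\log L).
\end{equation}
We do this by bounding $\nu^{\otimes n}(A)$ from below.

\emph{A likely event under the tilt.} Let $\beta=g(\tau)=\max g$. Then $e^{-M}\phi(\beta)\le nD(g)\le L$. Since $\beta\le\phi(\beta)+2$, we get $\beta\le2Le^M$, and hence $2+\log\beta\le4M$ for large $L_0$. Put $n'=n-k-1$. Let $E\subseteq(0,\infty)^{n'}$ be the event that
\[
y(\tau)+\sum_{i\le n'}y(T_i)\ge(n'+1)\bar y,\qquad
\#\{i:T_i>\tau\}\le80L,\qquad
\sum_{i\le n'}\log g(T_i)\le n'D(g)+13\sqrt{ML}.
\]
Suppose the $T_i$ are i.i.d.\ with density $g$. If $\bar y=y(\tau)$, the first condition holds almost surely. Otherwise it has probability at least $1/13$, by Feige's inequality for $V_i=(y(\tau)-y(T_i))/(y(\tau)-\bar y)$. The count in the second condition has mean at most $e^{-M}\beta\le2L$. The sum in the third has mean $n'D(g)$ and, by (\ref{eq:second}), variance at most $4ML$. So each of the last two conditions fails with probability at most $1/40$. Thus $E$ has probability at least $1/40$ under the tilt, and the third condition gives
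\[
\nu^{\otimes n'}(E)\ge\tfrac1{40}\exp\big(-n'D(g)-13\sqrt{ML}\big).
\]

\emph{Placing the large coordinates.} For an injection $\iota:\{0,\dots,k\}\to\{1,\dots,n\}$, let $E_\iota$ be the event that $T_{\iota(0)}>\tau$, that $T_{\iota(l)}>t_l$ for $1\le l\le k$, and that the other $n'$ coordinates lie in $E$. On $E_\iota$ we have $\sum_if(T_i)\ge\sum_if(t_i)$, so $E_\iota\subseteq A$. Also
\[
\nu^{\otimes n}(E_\iota)=n^{-(k+1)}e^{-M-\Sigma}\,\nu^{\otimes n'}(E).
\]
There are at least $(n/e)^{k+1}$ injections. A point of any $E_\iota$ has at most $81L$ coordinates above $\tau$, so it lies in at most $(81L)^{k+1}$ of these events. Therefore
\[
e^{-L}\ge\nu^{\otimes n}(A)\ge\tfrac1{40}(81eL)^{-(k+1)}\exp\big(-M-\Sigma-n'D(g)-13\sqrt{ML}\big).
\]
Since $k\le L^{2/3}=\sqrt{ML}$, this proves (\ref{eq:goal}).
\end{proof}

The third lemma turns such a cover into a bound on the marginal divergence.

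\begin{lemma}\label{lem:transfer}
Let $0<\delta\le1$, $0\le\gamma\le1$, $N\le2/\delta$ and $\log N\le\delta L$. Let $g_1,\dots,g_N$ be bounded probability densities such that $n\sum_j\pi_jD(g_j\|\sum_l\pi_lg_l)\le\gamma L$ for every probability vector $\pi$. Let $b\ge0$ be bounded, with $n\int b\le\delta L$ and $G_j:=g_j+b>0$. Let $Q$ be an exchangeable law of $(T_1,\dots,T_n)$ with
\[
D(Q\|\nu^{\otimes n})\le(1+\delta)L,\qquad\E_Q\max_j\sum_i\log G_j(T_i)\ge(1-3\delta)L .
\]
Then $nD(Q_1\|\nu)\ge(1-\gamma-C_1\omega(\delta))L$, where $C_1$ is an absolute constant.
\end{lemma}
\begin{proof}
We may assume $3\omega(\delta)\le1$. Let $U$ be the first maximizing index, which is a symmetric function of $(T_i)$. Let $\pi$ be its law, and let $q_j$ be the density of $T_1$ given $U=j$. Superadditivity of the divergence from a product measure gives
\[
S:=n\sum_j\pi_jD(q_j)\le D(Q\|\nu^{\otimes n})+H(U)\le(1+2\delta)L .
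\]
Furthermore,
\[
0\le R:=n\sum_j\pi_jD(q_j\|G_j)=S-\E_Q\sum_i\log G_U(T_i)+n\int b .
\]
Hence $R\le6\delta L$ and $S\ge(1-4\delta)L$. The density of $Q_1$ is $q=\sum_j\pi_jq_j$. For every positive integrable $G$,
\begin{equation}\label{eq:mixloss}
nD(q)=S-n\sum_j\pi_jD(q_j\|q)\ge S-n\sum_j\pi_jD(q_j\|G).
\end{equation}

Choose $\pi'_j=(1-\delta)\pi_j+\delta/N$, $g=\sum_j\pi_j'g_j$ and $G=g+b$. By the log-sum inequality and the hypothesis applied to $\pi'$,
\[
n\sum_j\pi_jD(G_j\|G)\le n\sum_j\pi_jD(g_j\|g)\le\frac{\gamma L}{1-\delta}.
\]
Let $z=\log(G_j/G)$. Then $z\le B:=\log(2/\delta^2)$, and $2+B\le3\log(e/\delta)$. Put $\lambda=\delta/\omega(\delta)$, so that $\lambda(2+B)\le3\omega(\delta)\le1$. Pointwise,
\[
d(q_j\|G)=d(q_j\|G_j)+d(G_j\|G)+(q_j-G_j)z .
\]
Young's inequality gives $\lambda zq_j\le d(q_j\|G_j)+G_j(e^{\lambda z}-1)$. Using $e^x-1-x\le x^2$ for $x\le1$, and then (\ref{eq:second}), we obtain
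\[
(q_j-G_j)z\le\lambda^{-1}d(q_j\|G_j)+\lambda G_jz^2\le\lambda^{-1}d(q_j\|G_j)+3\omega(\delta)\,d(G_j\|G).
\]
Integrating and averaging over $j$ yields
\[
n\sum_j\pi_jD(q_j\|G)\le6(\delta+\omega(\delta))L+\frac{1+3\omega(\delta)}{1-\delta}\gamma L .
\]
Insert this in (\ref{eq:mixloss}) and use $\delta\le\omega(\delta)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:uniform} and~\ref{thm:reverse}}\label{app:uniform}
\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
Write $P$ as the image of $\nu$ under a nondecreasing $f$. Lift $Q$ to $(0,\infty)^n$ by composing its density with $f$ in each coordinate. This preserves exchangeability and both divergences in the theorem.

Let $\delta=\kappa/L+L^{-1/4}$. By enlarging $C_0$, we may assume that $\delta$ is below any given absolute constant, and then $L\ge L_0$. Apply Lemma~\ref{lem:cover} with $N=\lceil1/\delta\rceil$. We have $\log N\le L^{3/4}\le\delta L$, and the right side of (\ref{eq:cover}) is at least $(1-2\delta)L$. By Lemma~\ref{lem:capacity}, the densities $(g_\theta)_{\theta\in\Theta}$ satisfy the hypothesis of Lemma~\ref{lem:transfer} with $\gamma=1/e$. That lemma gives the claim.
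\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Fix $w\ne w^*$ with $p_w>0$. Let $P$ be the law of $-r(w,Z)$, and let $Q$ be the law of $(-r(w,Z_i))_{i\le n}$ given $W=w$. By (\ref{eq:sandwich}), $Q$ is supported on a half-space of probability at most $e^{-L}$. It is exchangeable and has density at most $1/p_w$. So Theorem~\ref{thm:reverse} applies with $\kappa_w=\log(\epsilon/p_w)$. By data processing,
\[
nI(W;Z_1)\ge\sum_{w\ne w^*}p_w\,nD(P_{Z_1|W=w}\|\mu)\ge L\sum_{w\ne w^*}p_w\Big[1-\frac1e-C_0\,\omega\Big(\frac{\kappa_w}L+L^{-1/4}\Big)\Big].
\]
Now $\sum_{w\ne w^*}(p_w/\epsilon)\kappa_w=H(W\mid W\ne w^*)\le\log K$, and Jensen's inequality gives the stated bound. The claim about $\liminf\rho_n$ follows from (\ref{eq:entropy}). Sharpness is verified in Appendix~\ref{app:examples}.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
By Theorem~\ref{thm:central}, we may assume $\Gamma=0$. Then $L\to\infty$, and $L=o(n)$ by (\ref{eq:exponent}). The hypotheses with $p_w<\epsilon/L$ have total probability $o(\epsilon)$. It therefore suffices to fix $w\ne w^*$ and prove, along those $n$ with $p_w\ge\epsilon/L$, that
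\begin{equation}\label{eq:fixedgoal}
nD(q)\ge\Big(1-\frac1{2e}-o(1)\Big)L .
\end{equation}
Here $Q$ is the lifted conditional law from Appendix~\ref{app:uniform}, $q$ is its marginal density, and $A$ is the lifted half-space. The function $f$ does not depend on $n$, it is integrable, and $\int f=-\Delta$ with $\Delta=\R(w)>0$. Also $dQ/d\nu^{\otimes n}\le Le^L$, so $nD(q)\le2L$.

\emph{Step 1: a few coordinates close the gap.} Put $a_n=(n/L)^{1/4}$. Choose $\beta_n\to\infty$ so slowly that $\beta_n\le L$ and $\beta_n\int|f|\one\{|f|>a_n\}\to0$. Let
\[
J=\{q>\beta_n\}\cup(\log n,\infty).
\]
Then $n\nu(J)\le2L/\phi(\beta_n)+1$. Since $u\log\beta_n\le\phi(u)+\beta_n$, every probability density $u$ with $nD(u)\le2L$ satisfies
\begin{equation}\label{eq:jumpmass}
n\int_Ju=O(L/\log\beta_n)=o(L).
\end{equation}
Let $k$ be the number of coordinates in $J$. By (\ref{eq:jumpmass}) and Markov's inequality, there is a sequence $k_n=o(L)$ with $Q(k\le k_n)\to1$.

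Let $f_n=f\one\{|f|\le a_n\}$. By Hoeffding's inequality, the $\nu^{\otimes n}$-probability that $\frac1n\sum_if_n(T_i)$ deviates from $\int f_n$ by a fixed $\zeta>0$ is at most $2e^{-\zeta^2\sqrt{nL}/2}=o(e^{-2L})$. Its $Q$-probability therefore tends to zero. Moreover,
\[
\int|f\one_{J^c}-f_n|\,q\le a_n\int_Jq+\beta_n\int|f|\one\{|f|>a_n\}\to0 .
\]
Hence $\frac1n\sum_{i:T_i\notin J}f(T_i)\to-\Delta$ in $Q$-probability. Since $\sum_if(T_i)\ge0$ under $Q$, the event
\[
F=\Big\{k\le k_n,\ \sum_{i:T_i\in J}f(T_i)\ge0.9\,n\Delta\Big\}
\]
satisfies $Q(F)\to1$.

\emph{Step 2: these coordinates cost half of $L$.} In this step we work under $\nu^{\otimes n}$. Given $F$ and $k$, the positions of the coordinates in $J$ form a uniform $k$-subset. As $k_n=o(n)$, they all lie among the first $\lfloor n/2\rfloor$ positions with probability at least $3^{-k_n}$. So a block of $\lfloor n/2\rfloor$ coordinates satisfies the two conditions defining $F$, with the same thresholds, with probability at least $3^{-k_n}\nu^{\otimes n}(F)$.

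With probability at least $\frac12\,9^{-k_n}\nu^{\otimes n}(F)^2$, two disjoint blocks both do so, and the leftover coordinate, if there is one, is outside $J$. Given the positions and values of the coordinates in $J$, the others are i.i.d.\ with law $\tilde\nu=\nu(\cdot\mid J^c)$. Since $\nu(J)\to0$, the function $f$ is uniformly integrable under these laws and its mean tends to $-\Delta$. By the weak law of large numbers, the other coordinates contribute at least $-1.5\,n\Delta$ with conditional probability at least $1/2$. The total sum is then positive, so the point lies in $A$. Thus $e^{-L}\ge\frac14\,9^{-k_n}\nu^{\otimes n}(F)^2$, that is,
\begin{equation}\label{eq:half}
\nu^{\otimes n}(F)\le e^{-L/2+o(L)} .
\end{equation}

\emph{Step 3: tilts of cost $L/2$ suffice.} Fix a small $\delta>0$, and take $y,\Theta,b$ from Lemma~\ref{lem:cover} with $N=\lceil1/\delta\rceil$. Define
\[
\tilde g_\theta=\frac{e^{\theta y}}{\int e^{\theta y}d\tilde\nu},\qquad
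u_\theta=\frac{\tilde g_\theta\one_{J^c}}{\nu(J^c)},\qquad
b'=b+\one_J\sum_{\theta\in\Theta}g_\theta .
\]
Each $u_\theta$ is a probability density, and $u_\theta+b'\ge g_\theta+b$ for $\theta\in\Theta$. The function $b'$ vanishes outside $J$, and $n\int b'=o(L)$ by (\ref{eq:jumpmass}). The sum $\sum_i\log(u_\theta+b')(T_i)$ equals a term that does not depend on $\theta$, plus the concave function
\[
S(\theta)=\sum_{i:T_i\notin J}\log\tilde g_\theta(T_i).
\]
Let $\tilde D(\theta)=\int\tilde g_\theta\log\tilde g_\theta\,d\tilde\nu$. Let $\bar\theta$ be the largest $\theta\le\max\Theta$ with $n\tilde D(\theta)\le(\frac12+2\delta)L$. We claim that, with $Q$-probability tending to one,
\begin{equation}\label{eq:trunc}
S(\min(\theta,\bar\theta))\ge S(\theta)\qquad\text{for all }\theta\in\Theta .
\end{equation}
This is trivial if $\bar\theta=\max\Theta$. Otherwise $n\tilde D(\bar\theta)=(\frac12+2\delta)L$. Under $\nu^{\otimes n}$, the variable $e^{S(\bar\theta)}$ has mean one given the positions and values of the coordinates in $J$. By (\ref{eq:half}) and Markov's inequality,
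\[
Q\big(F\cap\{S(\bar\theta)>(\tfrac12+\delta)L\}\big)\le Le^L\,e^{-L/2+o(L)}\,e^{-(1/2+\delta)L}\to0 .
\]
On the rest of $F$, for large $n$, we have $\bar\theta S'(\bar\theta)=S(\bar\theta)-(n-k)\tilde D(\bar\theta)<0$. Concavity now gives (\ref{eq:trunc}).

By (\ref{eq:cover}) and (\ref{eq:trunc}), with $Q$-probability tending to one,
\[
\max_{\theta\in\Theta}\sum_i\log\big(u_{\min(\theta,\bar\theta)}+b'\big)(T_i)\ge(1-2\delta)L .
\]
This maximum is always nonnegative, because $u_0+b'\ge1$. Its mean is therefore at least $(1-3\delta)L$ for large $n$. By Lemma~\ref{lem:capacity} with $P_0=\tilde\nu$, Lemma~\ref{lem:transfer} applies to the densities $u_{\min(\theta,\bar\theta)}$ and the function $b'$, with $\gamma=(\frac12+2\delta)/e$. Letting $n\to\infty$ and then $\delta\to0$ proves (\ref{eq:fixedgoal}). \hfill$\square$

\section{Calculation Details of Examples~\ref{ex:uniform} and~\ref{ex:fixed}}\label{app:examples}
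In view of the lower bounds already proved, only upper bounds on $\rho_n$ are needed. Let $V$ be the indicator of an event of probability $p$, and put $q(z)=\PP(V=1\mid Z_1=z)/p$. Bounding the divergence given $V=0$ by the $\chi^2$-divergence gives
\begin{equation}\label{eq:binary}
I(V;Z_1)\le p\,\E\phi(q(Z))+\frac{p^2}{1-p}\E(q(Z)-1)^2 .
\end{equation}
Note that $\phi(1/e)=1-2/e$.

\emph{Example~\ref{ex:uniform}.} Take $V=\one\{W=w_1\}$. The sample contains no $-1$ with probability $a$, it contains a $1$ with probability $(1+o(1))a/(e-1)$, and both occur with probability $O(a^2)$. So $\epsilon\sim ea/(e-1)$ and $L\sim\sqrt n$. We have $q(1)=1/\epsilon$ and $q(-1)\to1/e$, and $\E q=1$ gives $q(0)=1+O(n^{-1/2})$. Hence
\[
n\,\E\phi(q)=\Big(\frac1e+o(1)\Big)L+\Big(1-\frac2e+o(1)\Big)\sqrt n+O(1)=\Big(1-\frac1e+o(1)\Big)L .
\]
The last term of (\ref{eq:binary}) is $O(\epsilon/n)$. By (\ref{eq:entropy}), $\limsup\rho_n\le1-1/e$.

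\emph{Example~\ref{ex:fixed}.} Write $n=n_k$ and $\lambda=\lambda_k$. ERM errs exactly when $\sum_iZ_i\ge n$. Let $N_1,N_2,N_3$ count the occurrences of the three atoms of stage $k$, in the order listed. For large $k$, the following hold outside an event of probability at most $e^{-n^{1/5}}$:
\begin{itemize}
\item no atom of a later stage occurs, by the union bound;
\item the atoms of earlier stages, which are at most $3\log n$ in absolute value, sum to within $n^{3/4}/4$ of $nm_k$, by Hoeffding's inequality;
\item $N_1\le n^{1/4}/2$, by Chernoff's bound.
\end{itemize}
When all three hold, $\one\{W=w_1\}$ agrees with the indicator $V$ of
\[
\{N_3\ge1\}\cup\{N_2\ge2\}\cup\{N_2=1,\ N_1=0\}.
\]
This event has probability $p\sim(\alpha+\frac12+1)e^{-2\lambda}=\frac e{e-1}e^{-2\lambda}$. Thus $\epsilon\sim p$, $L\sim2\lambda$, and
\[
nI(W;Z_1)\le nI(V;Z_1)+nh_2(e^{-n^{1/5}})=nI(V;Z_1)+o(p).
\]
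At the three atoms, $q$ is asymptotic to $1/e$, $2e^{-\lambda}/p$ and $1/p$, respectively. Elsewhere it equals $1+O(\lambda/n)$. Therefore
\[
n\,\E\phi(q)\sim\lambda\Big[1-\frac2e+\frac{2(e-1)}e+\frac{2\alpha(e-1)}e\Big]=\Big(2-\frac1e\Big)\lambda .
\]
The last term of (\ref{eq:binary}) is again $O(p/n)$. By (\ref{eq:entropy}), $\limsup_k\rho_{n_k}\le1-1/(2e)$.

\end{document}
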